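\documentclass[a4paper,oneside]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The multi-parameters Proximal Point Algorithm\\ for operators without zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multi-parameters proximal point algorithm in a Hilbert space when the maximal monotone operator has no zeros. Assume the conditions of Wang and Cui, bounded step sizes, and anchoring weights that are nonincreasing or $O(1/n)$. We prove that the iterates go to infinity with a limiting direction if and only if the resolvent curve does. The two directions then agree, and the norm of the iterates is asymptotic to an explicit scalar recursion. The same equivalence holds for the powers of a nonexpansive map without fixed points. For operators on $\R^d$ definable in an o-minimal structure, the conditions of Wang and Cui alone give a limiting direction, and we obtain the cosmic convergence conjecture of Bauschke, Douglas and Moursi for definable maps. For general operators those conditions alone do not give the equivalence, even in $\R^3$.
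\end{abstract}

\section{Introduction}

In this paper we ask what becomes of Fenghui Wang and Huanhuan Cui's convergence theorem for the multi-parameters proximal point algorithm when the operator is not assumed to have a zero.

The proximal point algorithm \cite{Roc} looks for a zero of a maximal monotone operator $\A$ by composing its resolvents $J_c$. To obtain strong convergence, Kamimura and Takahashi \cite{KT} and Xu \cite{Xu} added an anchor $u$, and Yao and Noor \cite{YN} introduced the more general scheme \eqref{PPA} recalled below. Wang and Cui \cite{WC} proved that this scheme converges to the zero nearest to $u$, with no condition on how the parameters vary from one step to the next. Bruno Dinis and Pedro Pinto \cite{DP} made their theorem quantitative. The bounds in \cite{DP} depend on the distance from $u$ to a zero, and both proofs are organized around the distance from the iterates to a zero or to an approximation of one.

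Zeros are absent in infeasible convex programs, and in minimization problems whose infimum is not attained. One then asks in which direction, and how fast, the iterates escape. For a nonexpansive map $T$, Pazy \cite{Pazy} showed that $T^n(z)/n\to-v$, where $v$ is the element of least norm in the closure of the range of $I-T$. Park and Ryu \cite{PR} gave quantitative versions for the Mann and Halpern iterations. These results identify the direction only if $v\ne0$. Bauschke, Douglas and Moursi \cite{BDM} conjectured that $T^n(z)/\norm{T^n(z)}$ converges for every nonexpansive map of $\R^d$ without fixed points, a property called \emph{cosmic convergence}. Ryu \cite{Ryu} found a counterexample (see also \cite{GK}). This leaves the question of when a limiting direction exists and whether it depends on the algorithm.

When zeros exist, the nearest one is the limit of the \emph{resolvent curve} $J_r(u)$ as $r\to\infty$. The theorem of Wang and Cui therefore says that the algorithm and the curve have the same limit, a statement that does not mention zeros. Write $z_n\to\infty\omega$ if $\norm{z_n}\to\infty$ and $z_n/\norm{z_n}\to\omega$. For an operator without zeros we prove
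\begin{equation}\label{equiv}
z_n\to\infty\omega\quad\Longleftrightarrow\quad J_r(u)\to\infty\omega .
\end{equation}
Besides the conditions of Wang and Cui, the implication from left to right requires bounded step sizes. The other implication requires one of two hypotheses: a weak monotonicity property of the parameters, or summable oscillation of the direction of the curve. Under either hypothesis we also find $\norm{z_n}$ up to a factor $1+o(1)$, by running the same algorithm on the real line. Under the first one we convert a rate for the curve into a rate for the iterates, with a cube root loss that is optimal. An example in $\R^3$ shows that the two hypotheses cannot both be omitted.

We allow over-relaxation and zero anchoring weights, so the Picard, Mann and Halpern iterations of a nonexpansive map are included. Thus cosmic convergence of $(T^n(z))$ is equivalent to that of the fixed points of the contractions $sT$ as $s\uparrow1$. It follows that the conjecture of \cite{BDM} holds for every map definable in an o-minimal structure. This covers, for instance, the Douglas--Rachford iteration for semidefinite programs, including the weakly infeasible ones.

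The closest earlier result known to us is due to Ji, Dud\'ik, Schapire and Telgarsky \cite{JDST}. They proved the left to right implication of \eqref{equiv} for gradient descent on a convex function in finite dimension, and the converse for the empirical risks of linear classification. The idea of comparing an iterate with a point further along the curve appears in their work. Here there is no objective function, and the anchor may pull the iterates back through many scales. For the normalization $T^n(z)/n$, a Tauberian theorem of the type \eqref{equiv} was proved by Ziliotto \cite{Zil} for a class of maps arising in stochastic games. The use of tameness of the curve to control the iterates goes back to Bewley and Kohlberg \cite{BK} and to Bolte, Gaubert and Vigeral \cite{BGV}.

Section~\ref{sec:prelim} contains the background and a plan of the proof. The main results are stated and proved in Section~\ref{sec:main}, where the two hypotheses are treated as separate cases. Section~\ref{sec:ex} gives the examples, and Section~\ref{sec:final} discusses the limits of the results.

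\section{Preliminaries}\label{sec:prelim}

\subsection{Background on monotone operators}

Let $H$ be a real Hilbert space, $\A:H\to2^H$ a maximal monotone operator, $S:=\A^{-1}(0)$ and $J_c:=(I+c\A)^{-1}$ for $c>0$. We write $P_C$ for the metric projection onto $C$, and $\hat z:=z/\norm z$. All limits are in norm. We use two standard facts \cite[Chapter~23]{BC}. First, the nonexpansive maps $H\to H$ are exactly the maps $2J_1-I$ arising from maximal monotone operators. Second, as $r\to\infty$,
\begin{equation}\label{dichotomy}
J_r(u)\to P_S(u)\ \text{ if }S\ne\emptyset,\qquad \norm{J_r(u)}\to\infty\ \text{ if }S=\emptyset .
\end{equation}

Given $u,z_0\in H$ and errors $e_n\in H$, the algorithm is
\begin{equation}\label{PPA}\tag{\textsf{mPPA}}
z_{n+1}=\lambda_nu+\gamma_nz_n+\delta_nJ_{c_n}(z_n)+e_n,\qquad \lambda_n+\gamma_n+\delta_n=1,\quad c_n>0 .
\end{equation}
The conditions of Wang and Cui are
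\begin{enumerate}[($C_1$)]
\item $\lambda_n\to0$,
\item $\sum\lambda_n=\infty$,
\item $\liminf c_n>0$,
\item $\liminf\delta_n>0$,
\item $\sum\norm{e_n}<\infty$ or $\norm{e_n}=o(\lambda_n)$.
\end{enumerate}

\begin{theorem}[{\cite[Theorem~1]{WC}}]\label{thm:WC}
If $S\neq\emptyset$, $\lambda_n,\delta_n\in(0,1)$, $\gamma_n\in[0,1)$ and $(C_1)$--$(C_5)$ hold, then $z_n\to P_S(u)$.
\end{theorem}

We work in the larger range
\begin{equation}\label{range}
0\le\lambda_n<1,\qquad 0<\delta_n\le2(1-\lambda_n),
\end{equation}
in which $\gamma_n$ may be negative. Put $\alpha_n:=\delta_n/(1-\lambda_n)\in(0,2]$. The map $T_n:=(1-\alpha_n)I+\alpha_nJ_{c_n}$ is nonexpansive, and $z_{n+1}=\lambda_nu+(1-\lambda_n)T_n(z_n)+e_n$.

\begin{definition}
The \emph{resolvent curve} and its norm are $x_r:=J_r(0)$ and $\rho(r):=\norm{x_r}$. The \emph{normalized iteration} $(y_n)$ and the \emph{effective time} $(\tau_n)$ are given by $y_0:=0$, $\tau_0:=0$ and
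\[
y_{n+1}:=(1-\lambda_n)T_n(y_n),\qquad \tau_{n+1}:=(1-\lambda_n)\tau_n+\delta_nc_n .
\]
We also write $w_n:=J_{c_n}(y_n)$.
\end{definition}

\subsection{Basic lemmas}

The next three lemmas use the relation $-x_r/r\in\A(x_r)$.

\begin{lemma}\label{lem:curve}
For $0<r<s$ we have
\begin{equation}\label{curve}
\norm{x_s-x_r}^2\le\rho(s)^2-\rho(r)^2 .
\end{equation}
The function $\rho$ is continuous and nondecreasing, and $\rho(r)/r$ is nonincreasing. If $S=\emptyset$, then $\rho>0$ and the curve has exactly one point of each norm $\ge\rho(1)$.
\end{lemma}

\begin{proof}
Monotonicity gives $\norm{x_s-x_r}^2\le(s/r-1)\ip{x_r}{x_s-x_r}$. Hence $\ip{x_r}{x_s-x_r}\ge0$, which is \eqref{curve}. It also follows that $\norm{x_s-x_r}\le(s/r-1)\rho(r)$, which gives continuity and $\rho(s)\le(s/r)\rho(r)$. If $x_r=0$ then $0\in S$. The last assertion follows from \eqref{dichotomy} and \eqref{curve}.
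\end{proof}

\begin{lemma}\label{lem:step}
Let $w=J_c(z)$ and $z'=z+\alpha(w-z)$ with $\alpha\in(0,2]$. For all $r>0$ and $b\in H$,
\begin{align}
\ip{z-w}{w-x_r}&\ge\frac cr\ip{x_r}{x_r-w},\label{mono}\\
\norm{z'-b}^2&\le\norm{z-b}^2-2\alpha\ip{z-w}{w-b}.\label{relax}
\end{align}
Inequality \eqref{relax} holds for arbitrary $z,w\in H$. If $x_r\to\infty\omega$, then $\ip{w-z}{\omega}\ge0$.
\end{lemma}

\begin{proof}
Inequality \eqref{mono} is monotonicity, as $(z-w)/c\in\A(w)$. The two sides of \eqref{relax} differ by $\alpha(2-\alpha)\norm{z-w}^2$. If $x_r\to\infty\omega$, the right side of \eqref{mono} is nonnegative for large $r$. Divide by $\rho(r)$ and let $r\to\infty$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Under $(C_5)$ the sequence $(z_n-y_n)$ is bounded. Moreover, $\norm{y_n}\le3\rho(\tau_n)$ for $n\ge1$.
\end{lemma}

\begin{proof}
By $(C_5)$ we have $\norm{e_n}\le\lambda_n+\xi_n$ for some summable $\xi_n\ge0$. Then
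\[
\norm{z_{n+1}-y_{n+1}}\le(1-\lambda_n)\norm{z_n-y_n}+\lambda_n(\norm u+1)+\xi_n,
\]
so $\norm{z_n-y_n}\le\max\{\norm{z_0},\norm u+1\}+\sum\xi_k$.

Since $x_r=J_c(x_r-cx_r/r)$, we have $\norm{T_n(x_r)-x_r}\le\alpha_nc_n\rho(r)/r$. Therefore
\[
\norm{y_{n+1}-x_r}\le\lambda_n\rho(r)+(1-\lambda_n)\norm{y_n-x_r}+\delta_nc_n\rho(r)/r .
\]
By induction $\norm{y_n-x_r}\le(1+\tau_n/r)\rho(r)$. Take $r=\tau_n$.
\end{proof}

Thus $z_n\to\infty\omega$ is equivalent to $y_n\to\infty\omega$. Likewise $J_r(u)\to\infty\omega$ is equivalent to $x_r\to\infty\omega$, because $\norm{J_r(u)-x_r}\le\norm u$.

\subsection{The plan of the proof}

The harder implication of \eqref{equiv} starts from $x_r\to\infty\omega$ and has the following steps.
\begin{enumerate}[$1)$]
\item We replace the curve by an inscribed polygon, and compare each point of $H$ with a point of the polygon that lies slightly ahead of it in the direction $\omega$.
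\item We show that a resolvent step preserves a thin cone around the polygon, with a margin proportional to the progress made along $\omega$. The estimate does not involve $c_n$ or $\alpha_n$.
\item An anchoring step can leave the cone, but only by the amount that the polygon turns. The margin from step $2)$ pays for this when the iterates move out again. What remains is the turning between the present scale and the largest scale visited so far.
\item We bound this remainder in two cases: when the polygon turns little in total, and when the iterates never fall far below the largest scale visited.
\end{enumerate}

\section{Asymptotic analysis}\label{sec:main}

In this section we assume $S=\emptyset$, \eqref{range}, $(C_1)$, $(C_3)$, $(C_4)$ and $(C_5)$. Condition $(C_2)$ is not needed. For integers $j$ with $2^j\ge\rho(1)$ let
\[
o_j:=\operatorname{diam}\{\hat x_r:\ 2^j\le\rho(r)\le2^{j+1}\}.
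\]
The two additional hypotheses are
\begin{itemize}
\item[$(R)$] there is $\kappa>0$ such that $\tau_n\ge\kappa\tau_k$ whenever $k\le n$,
\item[$(O)$] $\sum_jo_j<\infty$.
\end{itemize}
The first concerns only the parameters, and the second only the operator. We fix $\kappa\in(0,1]$ such that $\delta_n\ge2\kappa$ for all $n$, taking it small enough to serve in $(R)$ when that condition is assumed. By \eqref{range}, $\alpha_n\ge\kappa$ and $1-\lambda_n\ge\kappa$.

\begin{remark}\label{rem:R}
Condition $(R)$ holds if $q_n:=\lambda_n/(\delta_nc_n)$ is nonincreasing, in particular if $\lambda_n\equiv0$. Indeed, induction gives $q_n\tau_n\le1$, and so $\tau_{n+1}-\tau_n=\delta_nc_n(1-q_n\tau_n)\ge0$. If $(c_n)$ is bounded, replacing $\delta_nc_n$ by $1$ changes $\tau_n$ only by bounded factors. In that case $(R)$ holds whenever $(\lambda_n)$ is nonincreasing. It also holds whenever $\lambda_n=O(1/n)$, since $\tau_n$ is then of order $n$.

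Condition $(O)$ holds if the curve $\hat x_r$ has finite length near $r=\infty$, or if $\norm{\hat x_r-\omega}=O((\ln\rho(r))^{-p})$ for some $p>1$.
\end{remark}

By Lemma~\ref{lem:curve}, the set $\{(\rho(r),-\rho(r)/r):r>0\}$ is monotone in $\R\times\R$. Let $\B$ be a maximal monotone extension of it. The resolvent curve of $\B$ is $\rho(r)$. Let $(\zeta_n)$ be the normalized iteration of $\B$, that is,
\[
\zeta_0:=0,\qquad\zeta_{n+1}:=\gamma_n\zeta_n+\delta_n(I+c_n\B)^{-1}(\zeta_n).
\]
We can now state the main results. Their consequences are derived first.

\begin{theorem}\label{thm:main}
Let $\A$ be a maximal monotone operator without zeros, and let $(z_n)$ be generated by \eqref{PPA} under \eqref{range}, $(C_1)$, $(C_3)$, $(C_4)$ and $(C_5)$. Let $\omega$ be a unit vector.
\begin{enumerate}[$(i)$]
\item If $J_r(u)\to\infty\omega$ and either $(R)$ or $(O)$ holds, then $z_n\to\infty\omega$. More precisely, $\zeta_n\to\infty$ and $z_n/\zeta_n\to\omega$.
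\item If $z_n\to\infty\omega$ and $(c_n)$ is bounded, then $J_r(u)\to\infty\omega$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, assume $(R)$ and $x_r\to\infty\omega$, and put $K:=217\kappa^{-5}$. Let $\theta\in(0,\frac14]$, and let $N\ge\rho(1)$ be such that
\[
\norm{\hat x_r-\omega}\le\frac{\theta^3}{10^4\ln K}\quad\text{whenever }\rho(r)\ge N .
\]
Then, for every $n\ge1$ with $\rho(\tau_n)\ge14400\,N\kappa^{-4}\theta^{-2}$,
\[
\norm{\hat y_n-\omega}\le6\theta\qquad\text{and}\qquad\frac{\kappa^4}{144}\rho(\tau_n)\le\norm{y_n}\le3\rho(\tau_n).
\]
\end{theorem}

\begin{corollary}\label{cor:nonexp}
Let $T:H\to H$ be nonexpansive without fixed points, and let $b_s$ be the fixed point of $sT$ for $s\in(0,1)$. Let
\[
z_{n+1}=\lambda_nu+(1-\lambda_n-\mu_n)z_n+\mu_nT(z_n),
\]
where $(\lambda_n)$ is nonincreasing with limit $0$, $\mu_n\le1-\lambda_n$ and $\inf\mu_n>0$. Then $z_n\to\infty\omega$ if and only if $b_s\to\infty\omega$ as $s\uparrow1$. This applies in particular to $z_n=T^n(z_0)$.
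\end{corollary}

\begin{proof}
Take $\A$ with $T=2J_1-I$. Its zeros are the fixed points of $T$, and the iteration is \eqref{PPA} with $c_n=1$ and $\delta_n=2\mu_n$. The point $w:=J_1(b_s)=\frac{1+s}{2s}b_s$ satisfies $-\frac{1-s}{1+s}w=b_s-w\in\A(w)$. Hence $w=x_r$ with $r=\frac{1+s}{1-s}$. Apply Theorem~\ref{thm:main} and Remark~\ref{rem:R}.
\end{proof}

For example, let $f:H\to\R$ be convex, with $\ell$-Lipschitz gradient and no minimizer. The map $T=I-\frac2\ell\nabla f$ is nonexpansive \cite{BC}. So gradient descent with steps in a compact subset of $(0,2/\ell]$ tends to $\infty\omega$ if and only if the minimizer of $f+\varepsilon\norm{\cdot}^2$ does as $\varepsilon\downarrow0$. This extends the equivalence of \cite{JDST} from linear classification to all such functions.

Below, \emph{definable} means definable in an o-minimal expansion of the real field \cite{vdD}. Semialgebraic sets are definable, and so are sets described using polynomials and the real exponential function.

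\begin{corollary}\label{cor:tame}
In the setting of Theorem~\ref{thm:main}, let $H=\R^d$ and let the graph of $\A$ be definable. Then there is a unit vector $\omega$, depending only on $\A$, such that $J_r(u)\to\infty\omega$, $z_n\to\infty\omega$ and $z_n/\zeta_n\to\omega$. In particular, if $T:\R^d\to\R^d$ is definable and nonexpansive and has no fixed points, then $T^n(z)/\norm{T^n(z)}$ converges to a limit independent of $z$.
\end{corollary}

\begin{proof}
The coordinates of $r\mapsto\hat x_r$ are bounded and definable. By the monotonicity theorem \cite[Chapter~3]{vdD}, each of them is monotone for large $r$. Hence $\hat x_r$ converges and has finite length near infinity, so $(O)$ holds. For the last assertion take $\A$ as in the previous proof.
\end{proof}

Together with Theorem~\ref{thm:WC}, this removes the hypothesis $S\ne\emptyset$ for definable operators. With any parameters allowed by Wang and Cui, $(z_n)$ and the resolvent curve have the same limit, which is either a zero or a point at infinity. For semialgebraic operators the speed is a power of $n$.

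\begin{corollary}\label{cor:power}
In Corollary~\ref{cor:tame}, let the graph of $\A$ be semialgebraic. There are $a>0$ and a rational $\nu\in(0,1]$, depending only on $\A$, with the following property. If $(c_n)$ is bounded, $\delta_nc_n\to c$ and $n\lambda_n\to\lambda\in[0,\infty)$, then
\[
\frac{z_n}{n^\nu}\to a\Big(\frac{c}{\nu+\lambda}\Big)^{\nu}\omega .
\]
\end{corollary}

\begin{proof}
The function $\rho$ is semialgebraic, so $\rho(r)\sim ar^\nu$ with $a>0$ and $\nu$ rational. Lemma~\ref{lem:curve} and \eqref{dichotomy} give $0<\nu\le1$. By monotonicity, the elements of $-\B(t)$ are $(1+o(1))a^{1/\nu}t^{1-1/\nu}$ as $t\to\infty$.

We have $\zeta_{n+1}=(1-\lambda_n)(\zeta_n+\alpha_nc_nm_n)$ with $0\le m_n\in-\B(\zeta_n+c_nm_n)$. Since $\zeta_n\to\infty$, the sequence $(m_n)$ is bounded, and $\sigma_n:=(\zeta_n/a)^{1/\nu}$ satisfies
\[
\sigma_{n+1}=(1-\lambda_n)^{1/\nu}\big(\sigma_n+c/\nu+o(1)\big).
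\]
This can be written as $\frac{\sigma_{n+1}}{n+1}=(1-\xi_n)\frac{\sigma_n}n+\xi_n\big(\frac c{\nu+\lambda}+o(1)\big)$ with $\xi_n\sim(1+\lambda/\nu)/n$. As $\sum\xi_n=\infty$, we get $\sigma_n/n\to c/(\nu+\lambda)$. The result follows from $z_n/\zeta_n\to\omega$.
\end{proof}

We turn to the proofs of the theorems. Until Subsection~\ref{sec:together} we assume that $x_r\to\infty\omega$. Fix
\[
0<\theta\le\tfrac14,\qquad\eta:=\frac{\theta^2}{100},\qquad0<\varepsilon\le\frac{\theta^3}{10^4},\qquad\Lambda:=\frac{4\varepsilon}\eta\le\frac\theta{25},
\]
and fix $N\ge\rho(1)$ such that $\norm{\hat x_r-\omega}\le\varepsilon$ whenever $\rho(r)\ge N$. Put $L:=N/\eta$, and let $Q$ be the orthogonal projection onto $\omega^\perp$.

\begin{definition}
The \emph{height} of $z\in H$ is $h(z):=\ip z\omega+L$. For $k\ge0$ let $t_k:=(1+\eta)^kL$, and let $p_k$ be the point of the resolvent curve with
\[
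\norm{p_k}=t_{k+2}-L\ge2N.
\]
Let $p:[L,\infty)\to H$ be affine on each $[t_k,t_{k+1}]$, with $p(t_k)=p_k$. For $L\le t\le t'$ and $h(z)\ge L$ put
\[
b(t):=Qp(t),\qquad\beta(t):=\frac{b(t)}t,\qquad V(t,t'):=\int_t^{t'}\norm{\beta'(s)}ds,\qquad D(z):=\norm{Qz-b(h(z))}.
\]
\end{definition}

We have $h(p_k)\le(1+\eta)^2t_k$, $\norm{Qp_k}\le\varepsilon(1+\eta)^2t_k$ and $t_{k+1}-t_k=\eta t_k$. Consequently, with derivatives taken away from the nodes,
\begin{equation}\label{polygon}
h(p(t))\le(1+3\eta)t,\qquad\norm{\beta(t)}\le2\varepsilon,\qquad\norm{b'(t)}\le\frac{3\varepsilon}\eta\le\Lambda,\qquad\norm{\beta'(t)}\le\frac\Lambda t .
\end{equation}
By Lemma~\ref{lem:step}, a resolvent step does not decrease the height. The next lemma is the main estimate.

\begin{lemma}\label{lem:key}
Let $h(z)\ge L$ and $\norm{Qz}\le h(z)$. Let $c>0$, $\alpha\in(0,2]$, $w=J_c(z)$ and $z'=z+\alpha(w-z)$. Then $\norm w\le2h(w)$ and
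\[
D(z')\le\max\{D(z),\theta h(z)\}+\frac\theta2\big(h(z')-h(z)\big).
\]
\end{lemma}

\begin{proof}
Write $t:=h(z)$, $s:=h(w)\ge t$ and $\Delta:=h(z')-t=\alpha(s-t)$. Note that $\norm z\le\sqrt2\,t$.

Suppose that $\norm w>2s$. Then $\norm w\ge\max\{N,\norm z\}$, and we can choose $r$ with $\rho(r)=\norm w$. The right side of \eqref{mono} is nonnegative, so
\[
\norm w^2\le\ip zw+\ip{w-z}{x_r}\le\norm w\big(\sqrt2\,t+s-t+2\varepsilon\norm w\big).
\]
This gives $(1-2\varepsilon)\norm w\le\sqrt2\,s$, a contradiction. Hence $\norm w\le2s$.

Let $s\in[t_k,t_{k+1}]$ and $i\in\{k,k+1\}$. Since $2\varepsilon\le\eta$,
\[
\ip w{\hat p_i}\le s-L+2\varepsilon s\le t_{k+2}-L\le\norm{p_i}.
\]
By \eqref{mono}, $\ip{z-w}{w-p_i}\ge0$ for both values of $i$, and therefore $\ip{z-w}{w-p(s)}\ge0$. Separating the component along $\omega$ and using \eqref{polygon},
\[
\ip{Qz-Qw}{Qw-b(s)}\ge-(s-t)\big(h(p(s))-s\big)\ge-3\eta s(s-t).
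\]
Now \eqref{relax}, applied to $Qz$, $Qw$ and $b(s)$, yields
\begin{equation}\label{transversal}
\norm{Qz'-b(s)}^2\le\norm{Qz-b(s)}^2+6\eta s\Delta .
\end{equation}

Put $\overline D:=\max\{D(z),\theta t\}$, and assume first that $\alpha\ge1$. Then $t\le s\le t+\Delta$. Since $6\eta\le\theta^2/16$ and $\overline D\ge\theta t$, the right side of \eqref{transversal} is at most
\[
(\overline D+\Lambda\Delta)^2+\frac{\theta^2}{16}(t+\Delta)\Delta\le\Big(\overline D+\Lambda\Delta+\frac\theta4\Delta\Big)^2 .
\]
As $\norm{b(t+\Delta)-b(s)}\le\Lambda\Delta$, we obtain $D(z')\le\overline D+(\theta/4+2\Lambda)\Delta$.

If $\alpha<1$, we use this bound for $w$, which is the case $\alpha=1$. It gives
\[
D(z')\le(1-\alpha)D(z)+\alpha D(w)+\norm{(1-\alpha)b(t)+\alpha b(s)-b(t+\Delta)}\le\overline D+\Big(\frac\theta4+4\Lambda\Big)\Delta .
\]
In both cases the result follows from $4\Lambda\le\theta/4$.
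\end{proof}

Write $h_n:=h(y_n)$, $h_n':=h(T_n(y_n))$ and $h_n^*:=\max\{L,h_0',\dots,h_{n-1}'\}$. Then
\begin{equation}\label{heights}
h_0=L,\qquad h_n'\ge h_n,\qquad h_{n+1}=(1-\lambda_n)h_n'+\lambda_nL,\qquad L\le h_n\le h_n^* .
\end{equation}

\begin{lemma}\label{lem:cone}
If $V(h_k,h_k^*)\le\theta$ for all $k\le n$, then $\norm{Qy_k}\le3\theta h_k$ for all $k\le n$.
\end{lemma}

\begin{proof}
We prove by induction on $k\le n$ that
\begin{equation}\label{invariant}
D(y_k)\le\big(\theta+V(h_k,h_k^*)\big)h_k .
\end{equation}
By \eqref{polygon} this implies $\norm{Qy_k}\le(2\theta+2\varepsilon)h_k\le3\theta h_k$. For $k=0$ we have $D(0)=\norm{b(L)}\le2\varepsilon L\le\theta L$.

Assume \eqref{invariant} for some $k<n$. Write $t=h_k$, $t'=h_k'$, $t''=h_{k+1}$, $z'=T_k(y_k)$ and $\Theta:=\theta+V(t',h_{k+1}^*)$. We have $\theta+V(t,h_k^*)\le\Theta+V(t,t')$, and $tV(t,t')\le\Lambda(t'-t)$ by \eqref{polygon}. Lemma~\ref{lem:key} applies to $y_k$ and gives
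\[
D(z')\le\Theta t+\Big(\Lambda+\frac\theta2\Big)(t'-t)\le\Theta t' .
\]
For the anchoring step, \eqref{heights} gives $t''\le t'$ and the identity
\[
Qy_{k+1}-b(t'')=(1-\lambda_k)\big(Qz'-b(t')\big)-\lambda_kL\beta(t')+t''\big(\beta(t')-\beta(t'')\big).
\]
Since $\norm{\beta(t')}\le\Theta$, we conclude that
\[
D(y_{k+1})\le\Theta t''+t''V(t'',t')=\big(\theta+V(t'',h_{k+1}^*)\big)t''.\qedhere
\]
\end{proof}

We also need to know that iterates which stay in the cone move outwards.

\begin{lemma}\label{lem:progress}
Assume that $\norm{Qy_k}\le h_k$ for all $k<n$. Let $j<n$ and $P:=\prod_{k=j}^{n-1}(1-\lambda_k)$. Then
\[
\rho(\tau_n-P\tau_j)\le\frac{18h_n}{\kappa P}.
\]
\end{lemma}

\begin{proof}
Put $M:=2h_n/(\kappa P)$ and
\[
r:=\tau_n-P\tau_j=\sum_{k=j}^{n-1}\delta_kc_k\prod_{i=k+1}^{n-1}(1-\lambda_i)>0 .
\]
We must show that $\rho:=\rho(r)\le9M$, so we may assume $\rho\ge2M$.

Let $j\le k<n$. By \eqref{heights} we have $h_k\le h_k'\le h_n/P$, and $h(w_k)=h_k+(h_k'-h_k)/\alpha_k\le h_k'/\kappa$. The hypothesis and Lemma~\ref{lem:key} give $\norm{y_k}\le M$ and $\norm{w_k}\le M$. In particular $\norm{y_n}\le3M$.

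Consider $\Psi(z):=\rho^2-\norm{z-x_r}^2=2\ip z{x_r}-\norm z^2$. By \eqref{relax} and \eqref{mono},
\[
\Psi(T_k(y_k))\ge\Psi(y_k)+\frac{2\alpha_kc_k}r(\rho^2-\rho M)\ge\Psi(y_k)+\frac{\alpha_kc_k}r\rho^2 .
\]
Since $\Psi$ is concave and $\Psi(0)=0$, it follows that $\Psi(y_{k+1})\ge(1-\lambda_k)\Psi(y_k)+\delta_kc_k\rho^2/r$. Iterating from $j$ to $n$ and using the definition of $r$,
\[
\rho^2\le\Psi(y_n)-P\Psi(y_j)\le6\rho M+2\rho M+M^2\le9\rho M.\qedhere
\]
\end{proof}

It remains to verify the hypothesis of Lemma~\ref{lem:cone}. We do so separately under $(O)$ and under $(R)$.

\subsection{First case}

\begin{lemma}\label{lem:O}
Assume $(O)$. For given $\theta$ and $\varepsilon$, if $N$ is large enough then $V(h_n,h_n^*)\le\theta$ for all $n$.
\end{lemma}

\begin{proof}
On $[t_k,t_{k+1}]$ the function $\beta$ is affine in $1/t$, so $V(t_k,t_{k+1})=\norm{\beta(t_{k+1})-\beta(t_k)}$. We have $\beta(t_k)=a_kQ\hat p_k$ with $a_k:=(1+\eta)^2-(1+\eta)^{-k}$. These numbers lie in $(0,2)$ and increase by $1$ in total. Hence
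\[
V(L,\infty)\le\varepsilon+2\sum_k\norm{\hat p_{k+1}-\hat p_k}.
\]
From $\norm{p_{k+1}}=(1+\eta)\norm{p_k}+N$ and $\norm{p_k}\ge2N$ we get $1+\eta\le\norm{p_{k+1}}/\norm{p_k}\le2$. So at most $2/\eta$ indices $k$ satisfy $2^j\le\norm{p_k}<2^{j+1}$, and for each of them $\norm{\hat p_{k+1}-\hat p_k}\le o_j+o_{j+1}$. Therefore
\[
V(L,\infty)\le\varepsilon+\frac8\eta\sum_{2^j\ge N}o_j,
\]
which is at most $\theta$ for large $N$.
\end{proof}

\subsection{Second case}

\begin{lemma}\label{lem:R}
Assume $(R)$, and let $\varepsilon=\theta^3/(10^4\ln K)$ with $K=217\kappa^{-5}$. Then $V(h_n,h_n^*)\le\theta$ for all $n$, and $h_n\ge\kappa^4\rho(\tau_n)/72$ for all $n\ge1$.
\end{lemma}

\begin{proof}
We argue by induction, starting from $V(h_0,h_0^*)=0$. Let $n\ge1$, and suppose that $V(h_k,h_k^*)\le\theta$ for $k<n$. By Lemma~\ref{lem:cone}, the hypothesis of Lemma~\ref{lem:progress} holds.

Put $\tau^*:=\max_{k\le n}\tau_k$. Take the largest $j<n$ such that $P=\prod_{k=j}^{n-1}(1-\lambda_k)\le\kappa/2$, or $j=0$ if there is none. In both cases $P\ge\kappa^2/2$ and $P\tau_j\le\kappa\tau^*/2$. By $(R)$, $\tau_n-P\tau_j\ge\kappa\tau^*/2$. Lemmas~\ref{lem:curve} and~\ref{lem:progress} give
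\[
\frac\kappa2\rho(\tau^*)\le\rho\Big(\frac{\kappa\tau^*}2\Big)\le\frac{36h_n}{\kappa^3},
\]
that is, $\rho(\tau^*)\le72\kappa^{-4}h_n$. This implies the lower bound on $h_n$. For $k<n$, by \eqref{heights} and Lemma~\ref{lem:reduce},
\[
h_k'\le\frac{h_{k+1}}\kappa\le\frac{3\rho(\tau^*)+L}\kappa\le Kh_n .
\]
Thus $h_n^*\le Kh_n$, and \eqref{polygon} gives $V(h_n,h_n^*)\le\Lambda\ln K\le\theta$.
\end{proof}

\subsection{Putting it together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}$(i)$]
Let $\theta\in(0,\frac14]$, and choose $\varepsilon$ and $N$ according to Lemma~\ref{lem:O} or Lemma~\ref{lem:R}. By Lemma~\ref{lem:cone},
\begin{equation}\label{finalcone}
\norm{Qy_n}\le3\theta\big(\ip{y_n}\omega+L\big)\qquad\text{for all }n .
\end{equation}
Let $d:=\inf\delta_nc_n>0$. Fix $m\ge1$ and apply Lemma~\ref{lem:progress} with $j=n-m$. By $(C_1)$ we have $P\ge\frac12$ for large $n$, and then $\tau_n-P\tau_j\ge md/2$. Hence $\liminf h_n\ge\kappa\rho(md/2)/36$. Since $m$ is arbitrary, $\ip{y_n}\omega\to\infty$. Now \eqref{finalcone} gives $\limsup\norm{Qy_n}/\ip{y_n}\omega\le3\theta$. As $\theta$ is arbitrary, $y_n\to\infty\omega$.

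To find the speed, we apply what has just been proved to the maximal monotone operator $\A\times\B$ on $H\times\R$. It has no zeros, and its resolvent curve $(x_r,\rho(r))$ has limiting direction $(\omega,1)/\sqrt2$. Condition $(R)$ is unchanged. Condition $(O)$ is inherited, because the norm is multiplied by $\sqrt2$ and so each dyadic range of norms is covered by two of the former ones. The normalized iteration of $\A\times\B$ is $(y_n,\zeta_n)$, which therefore goes to infinity in the direction $(\omega,1)/\sqrt2$. This means that $\zeta_n\to\infty$ and $y_n/\zeta_n\to\omega$. Lemma~\ref{lem:reduce} transfers the conclusions to $(z_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemmas~\ref{lem:R} and~\ref{lem:cone}, inequality \eqref{finalcone} holds with $L=100N/\theta^2$. For the indices in question, $h_n\ge\kappa^4\rho(\tau_n)/72\ge2L$. Thus $\ip{y_n}\omega\ge h_n/2$, which gives the lower bound on $\norm{y_n}$ and also $\norm{\hat y_n-\omega}\le\norm{Qy_n}/\ip{y_n}\omega\le6\theta$. The upper bound is in Lemma~\ref{lem:reduce}.
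\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}$(ii)$]
We have $y_n\to\infty\omega$. Put $G:=2\rho(\sup c_n)$. Since $J_{c_k}$ and $T_k$ are nonexpansive, both $\norm{w_k}$ and $\norm{y_{k+1}}$ are at most $\norm{y_k}+G$.

Fix $a\in(0,1)$, and take $r$ so large that $\rho:=\rho(r)$ satisfies $a\rho<\rho-G$. Let $n$ be the least index with $\norm{y_n}\ge\rho-G$. Let $j$ be the least index such that $\norm{y_k}\ge a\rho$ for all $k\in[j,n]$. Then
\begin{equation}\label{passage}
a\rho\le\norm{y_j}\le a\rho+G,\qquad\rho-G\le\norm{y_n}\le\rho,\qquad n\ge j\ge a\rho/G .
\end{equation}
For $j\le k<n$ we have $\norm{w_k}\le\rho$, so \eqref{mono} and \eqref{relax} give $\norm{T_k(y_k)-x_r}\le\norm{y_k-x_r}$. Also $(1-\lambda_k)\norm{T_k(y_k)}^2\ge\norm{y_{k+1}}^2\ge a^2\rho^2$. Hence
\begin{align*}
\norm{y_{k+1}-x_r}^2&=(1-\lambda_k)\norm{T_k(y_k)-x_r}^2+\lambda_k\big(\rho^2-(1-\lambda_k)\norm{T_k(y_k)}^2\big)\\
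&\le\max\big\{\norm{y_k-x_r}^2,\,(1-a^2)\rho^2\big\}.
\end{align*}
It follows that $\norm{y_n-x_r}^2\le\max\{\norm{y_j-x_r}^2,(1-a^2)\rho^2\}$.

Let $r\to\infty$. By \eqref{passage}, $y_j/\rho\to a\omega$ and $y_n/\rho\to\omega$. With $\chi_r:=\ip{\hat x_r}\omega$ we obtain
\[
2-2\chi_r\le\max\{1+a^2-2a\chi_r,\ 1-a^2\}+o(1).
\]
The first alternative gives $\chi_r\ge\frac{1+a}2-o(1)$, and the second gives $\chi_r\ge\frac{1+a^2}2-o(1)$. Letting $a\uparrow1$ we conclude that $\chi_r\to1$, that is, $\hat x_r\to\omega$.
\end{proof}

\section{Two examples}\label{sec:ex}

Both examples use a familiar device: with widely separated weights, the resolvents of a single convex function imitate the projections onto a nested family of sets.

\begin{lemma}\label{lem:imitate}
Let $C_0\supseteq C_1\supseteq\cdots$ be nonempty closed convex subsets of $H$, let $F_j\subset H$ be finite, and let $\xi_j>0$. There are a Lipschitz convex function $f$ and numbers $1\le\sigma_0<\sigma_1<\cdots\to\infty$ such that the resolvents of $\A=\partial f$ satisfy
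\[
\norm{J_{\sigma_j}(z)-P_{C_j}(z)}\le\xi_j\qquad\text{for all $j$ and all }z\in F_j\cup\{0\}.
\]
\end{lemma}

\begin{proof}
We take $f=\sum_ia_i\operatorname{dist}(\cdot,C_i)$, choosing $a_j$ and $\sigma_j$ in turn. Choose $a_j>0$ such that $a_j(1+\operatorname{dist}(0,C_j))\le2^{-j}$ and $\sigma_ia_j\le2^{-j-1}\xi_i$ for all $i<j$. The partial sum $f_j$ over $i\le j$ has $C_j$ as its set of minimizers. By \eqref{dichotomy} we can choose $\sigma_j\ge j+1$, larger than its predecessors, such that $(I+\sigma_j\partial f_j)^{-1}$ is within $\xi_j/2$ of $P_{C_j}$ on $F_j\cup\{0\}$.

The function $f-f_j$ is convex, with Lipschitz constant at most $\xi_j/(2\sigma_j)$. So $J_{\sigma_j}(z)=(I+\sigma_j\partial f_j)^{-1}(z-v)$ for some $v$ with $\norm v\le\xi_j/2$, and the result follows by nonexpansiveness.
\end{proof}

The first example shows that Theorem~\ref{thm:main}$(i)$ fails without $(R)$ or $(O)$. The anchor drags the iterates inwards between almost parallel planes, and the small deflections add up.

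\begin{proposition}\label{prop:counter}
There is a Lipschitz convex function $f:\R^3\to\R$ such that $\A=\partial f$ has no zeros and
\[
\norm{\hat x_r-\omega}=O\big((\ln\rho(r))^{-1/2}\big)\qquad\text{for }\omega=(1,0,1)/\sqrt2,
\]
but $(\hat y_n)$ does not converge for some parameters satisfying $(C_1)$--$(C_4)$ with $\lambda_n\in(0,1)$ and $\gamma_n=0$.
\end{proposition}

\begin{proof}
Write points as $(s,v,d)$. For $k\ge100$ let $R_k:=10^k$, $\mu_k:=k^{-1/2}$, and define
\[
E_k:=\{\mu_ks+(-1)^kv\ge\tfrac32\mu_kR_k\},\qquad C_j:=\{s+d\ge2j\}\cap\bigcap_{k:\ 0.9R_k\le j}E_k .
\]
The sets $C_j$ are nested. We repeatedly use the following fact.
\begin{equation}\label{lower}
\text{If $s\ge0.9R_k$ and $|v|\le\tfrac23\mu_ks$, then $(s,v,d)\in E_l$ for all $l<k$.}
\end{equation}
Indeed, $\mu_ls-|v|\ge\mu_ls/3\ge3\mu_lR_l$.

If $k$ is the largest index with $0.9R_k\le j$, then $C_j$ contains $(j,(-1)^k\frac23\mu_kj,j)$. It is also contained in a half-space whose point of least norm is $(j,0,j)$. Therefore
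\begin{equation}\label{nearest}
\norm{P_{C_j}(0)-(j,0,j)}^2\le\norm{P_{C_j}(0)}^2-2j^2\le\mu_k^2j^2 .
\end{equation}

Call $(s,v,d)$ a \emph{$k$-point} if $s=R_k$, $-\frac12\mu_kR_k\le(-1)^kv\le0$ and $0.8s\le d\le s$. From a $k$-point we make one of two moves.
\begin{enumerate}[$a)$]
\item If $d\ge0.9s$, we project onto $C_j$ with $j=0.9R_k$. The projection onto $E_k$ adds $t(\mu_k,(-1)^k,0)$ with $\mu_kR_k/3\le t\le\mu_kR_k$. It produces $(s',v',d)$ with
\[
1+\frac1{3k}\le\frac{s'}{R_k}\le1.01,\qquad0\le(-1)^kv'=\mu_k\big(\tfrac32R_k-s'\big)\le\tfrac12\mu_kR_k .
\]
By \eqref{lower} this point lies in $C_j$, so it is the projection onto $C_j$. It is a multiple of a $(k-1)$-point, and $d/s$ has been divided by at least $1+\frac1{3k}$.
\item If $d<0.9s$, we choose a large $m$ with $(-1)^mv\le0$ and project onto $C_j$ with $j=5R_m$. The projection onto $\{s+d\ge2j\}$ changes neither $v$ nor $s-d$. For large $m$ it gives $(s',v,d')$ with $5R_m\le s'\le6R_m$, $|v|\le\frac12\mu_ms'$ and $0.99s'\le d'\le s'$. This point lies in $E_m$, and so in $C_j$ by \eqref{lower}. It is a multiple of an $m$-point.
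\end{enumerate}
In either case the projection is an $l$-point multiplied by a factor between $5$ and $11$, where $l=k-1$ or $l=m$. We complete the move by shrinking it to that $l$-point in $l$ steps of equal ratio $1-\lambda$. By \eqref{lower}, all intermediate points belong to $C_{R_{l-1}}$, so projecting onto that set between these steps has no effect.

Start from the $1000$-point $(R_{1000},0,R_{1000})$, and at each move $b)$ take $m$ at least twice every level used before. Since $(1+\frac1{3m})^{m/2}\ge\frac76$, at most $\lceil m/2\rceil$ consecutive moves $a)$ can follow an $m$-point reached by a move $b)$, and the same holds at the start. Hence the levels tend to infinity and move $b)$ occurs infinitely often. We have constructed a sequence
\[
z_{n+1}=(1-\lambda_n)P_{C_{j(n)}}(z_n)
\]
with $j(n)\to\infty$, $\lambda_n\to0$, $\prod(1-\lambda_n)=0$ and $\norm{z_n}\to\infty$. Its ratio $d/s$ is infinitely often below $0.9$ and infinitely often at least $0.99$, and $|v|\le s$ throughout. So $(\hat z_n)$ does not converge.

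Apply Lemma~\ref{lem:imitate} with the finite sets $F_j:=\{z_n:j(n)=j\}$ and with $\xi_j\le1$ so small that $\sum_n\xi_{j(n)}<\infty$. Then $(z_n)$ satisfies \eqref{PPA} with $u=0$, $\gamma_n=0$, $c_n=\sigma_{j(n)}\ge1$ and summable errors. By Lemma~\ref{lem:reduce}, $(\hat y_n)$ does not converge either.

Finally, \eqref{nearest} and \eqref{curve} give $\norm{x_r-(j,0,j)}=O(j/\sqrt{\ln j})$ for $\sigma_j\le r\le\sigma_{j+1}$. This proves the estimate on $\hat x_r$. It also shows that the curve is unbounded, so $S=\emptyset$.
\end{proof}

The second example shows that the order $\theta^3$ in Theorem~\ref{thm:rate} is optimal, even for the plain proximal point algorithm. It is a discretized sweeping process in the sense of Moreau \cite{Mor}.

\begin{proposition}\label{prop:cube}
Let $0<\theta\le1/100$ and $M>0$. There is a Lipschitz convex function $f$ on a Hilbert space such that, for $\A=\partial f$, we have $x_r\to\infty\omega$, $\rho(1)\le2$ and
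\[
\norm{\hat x_r-\omega}\le400\theta^3\quad\text{whenever }\rho(r)\ge2,
\]
while for $\lambda_n\equiv0$, $\delta_n\equiv1$ and suitable $c_n\ge1$ some iterate satisfies $\norm{y_n}\ge M$ and $\norm{\hat y_n-\omega}\ge\theta/2$.
\end{proposition}

\begin{proof}
Let $H=\R\omega\oplus L^2(\R)$, and let $\varphi(t)$ be the translate by $t$ of the function $(2/\pi)^{1/4}e^{-x^2}$. With $g(v):=e^{-v^2/2}$ we have
\[
\ip{\varphi(t)}{\varphi(t+v)}=g(v),\qquad\ip{\varphi'(t)}{\varphi(t+v)}=-\ip{\varphi(t)}{\varphi'(t+v)}=vg(v),
\]
and $\ip{\varphi'(t)}{\varphi'(t+v)}=(1-v^2)g(v)$. For this proof put $\eta:=20\theta^2$ and $\varepsilon:=80\theta^3$, and fix a large $t_*$. Define
\begin{align*}
Z(t)&:=e^t\big(\omega+\theta\varphi(t/\eta)\big)&&(0\le t\le t_*),\\
X(t)&:=e^t\big(\omega+\varepsilon\varphi'(t/\eta)\big)&&(0\le t\le t_*+1),
\end{align*}
and $X(t):=e^t\omega$ for $t>t_*+1$. Let $C(t)$ be the closed convex hull of all points $Z(t')$ and $X(t')$ with $t'\ge t$.

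We claim that
\begin{equation}\label{normal}
\ip{Z'(t)}{z-Z(t)}\ge0\qquad\text{for }0\le t\le t_*,\ z\in C(t).
\end{equation}
We have $e^{-2t}\ip{Z'(t)}{Z(t)}=1+\theta^2$. For $t'=t+\eta v$ with $v\ge0$,
\[
e^{-2t}\ip{Z'(t)}{Z(t')}\ge e^{\eta v}(1+\theta^2g(v))\ge1+\eta v+\theta^2g(v)\ge1+\theta^2,
\]
because $1-g(v)\le v$. If $t'\le t_*+1$, then
\[
e^{-2t}\ip{Z'(t)}{X(t')}=e^{\eta v}\big(1-80\theta^4vg(v)+4\theta^2(1-v^2)g(v)\big).
\]
The function $(1-v^2)g(v)$ is at least $0.6$ on $[0,\frac12]$ and at least $-0.45$ everywhere. So the right side is at least $1+2\theta^2$ for $v\le\frac12$, and at least $(1+10\theta^2)(1-2\theta^2)\ge1+\theta^2$ for $v\ge\frac12$. If $t'>t_*+1$, the left side equals $e^{t'-t}\ge e$. This proves \eqref{normal}.

Choose $0=s_0<s_1<\cdots\to\infty$ with $s_{j+1}-s_j\to0$ and $s_n=t_*$ for some $n$. Apply Lemma~\ref{lem:imitate} to $C_j:=C(s_j)$, with $Z(s_{j-1})\in F_j$ for $1\le j\le n$ and with summable $\xi_j$. Since $X(t)\in C(t)\subset\{z:\ip z\omega\ge e^t\}$,
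\[
\norm{P_{C(t)}(0)-e^t\omega}^2\le\norm{P_{C(t)}(0)}^2-e^{2t}\le\varepsilon^2e^{2t},
\]
and $P_{C(t)}(0)=e^t\omega$ for $t>t_*+1$. By \eqref{curve} it follows that $x_r\to\infty\omega$. If the mesh and $\sum\xi_j$ are small enough, it also follows that $\rho(\sigma_0)<2$ and $\norm{x_r-e^{s_j}\omega}\le\frac52\varepsilon e^{s_j}$ for $\sigma_j\le r\le\sigma_{j+1}$. Hence $\norm{\hat x_r-\omega}\le5\varepsilon=400\theta^3$ for $r\ge\sigma_0$.

Take $c_{j-1}:=\sigma_j$, so that $y_j=J_{\sigma_j}(y_{j-1})$. By \eqref{normal}, $Z(s_j)$ is the projection of $Z(s_j)-(s_j-s_{j-1})Z'(s_j)$ onto $C_j$. Taylor's formula and nonexpansiveness give
\[
\norm{y_j-Z(s_j)}\le\norm{y_{j-1}-Z(s_{j-1})}+\xi_j+(s_j-s_{j-1})^2\max\norm{Z''}\qquad(1\le j\le n).
\]
For a small enough mesh, $\norm{y_n-Z(t_*)}\le2$. The two assertions about $y_n$ follow if $t_*$ was chosen large enough.
\end{proof}

\section{Final remarks}\label{sec:final}

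Some restriction on $(c_n)$ is needed in Theorem~\ref{thm:main}$(ii)$. For $\lambda_n\equiv0$ and $\delta_n\equiv1$ we have $\norm{y_{n+1}-x_{c_n}}\le\norm{y_n}$. So by choosing $(c_n)$ to grow fast enough, one can make $(\hat y_n)$ converge to any cluster point of $\hat x_r$.

The equivalence also depends on the geometry of the space: Corollary~\ref{cor:nonexp} is false in $\R^2$ with the maximum norm. Let $f_\pm(s):=e^{-3s}(2\pm\sin s)/10$ for $s\ge0$ and $f_\pm(s):=1/5$ for $s\le0$, and put
\[
T(a,b):=\big(a+f_+(a-b),\ b-f_-(a-b)\big).
\]
The derivatives of $f_\pm$ lie in $[-1,0]$, so $T$ is nonexpansive for that norm. Along the orbit $(a_n,b_n)$ of the origin, $s_n:=a_n-b_n$ increases to infinity with increments tending to $0$, and $a_{n+1}-a_n=\frac14(2+\sin s_n)(s_{n+1}-s_n)$. Hence $(a_n,b_n)/s_n\to(\frac12,-\frac12)$. On the other hand, the fixed point $(a,b)$ of $tT$ satisfies $a/b=-(2+\sin s)/(2-\sin s)$, where $s=a-b$ runs through $(0,\infty)$ as $t$ runs through $(0,1)$. Its direction does not converge.

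Two questions remain open. For arbitrary parameters satisfying the conditions of Wang and Cui, the estimate $\norm{\hat x_r-\omega}=O((\ln\rho(r))^{-p})$ implies $z_n\to\infty\omega$ if $p>1$ (Remark~\ref{rem:R}), and does not if $p=\frac12$ (Proposition~\ref{prop:counter}). We do not know the threshold. Also, when the resolvent curve has no limiting direction, our results do not describe the cluster directions of the iterates.

\end{document}
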